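# Near-Optimal Inner and Outer Query Complexity for Composition Optimization with Nonsmooth Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex composition problems with $n_1$ outer functions, $n_2$ inner maps and a nonsmooth regularizer. Existing bounds for this problem pool the two levels into one sample size and one condition number. We determine the query complexity of each level, up to logarithmic factors that do not depend on the accuracy $\varepsilon$. Let $\kappa_F,\kappa_G\ge1$ be the outer and inner condition numbers. Our method uses $\tilde O((n_1+n_1^{3/4}\sqrt{\kappa_F})\log\frac1\varepsilon)$ outer queries and

$$\tilde O\Big((n_2+n_2^{3/4}\sqrt{\kappa_G})\log\tfrac1\varepsilon+\min\big\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}\Big)$$

inner queries. On unbalanced problems this is polynomially smaller than the earlier bounds, even after they are accelerated. We prove matching lower bounds for all randomized algorithms. In particular, the last term cannot be avoided with any finite number of outer queries.

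## 1 Introduction

Risk-averse learning and policy evaluation lead to the finite-sum composition problem

$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\qquad f=F\circ G,\quad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j. \tag{1}$$

Here $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are smooth and may be nonconvex. The function $h$ is proper, closed and convex, and its proximal operator is available. An *outer query* returns one $\nabla F_i(y)$. An *inner query* returns one $G_j(x)$ or $\nabla G_j(x)$.

Let $B_F,B_G$ bound the first derivatives of the two levels, and let $L_F,L_G$ be the Lipschitz constants of these derivatives. Put

$$\ell_F=B_G^2L_F,\qquad \ell_G=B_FL_G,\qquad \ell_\times=\min\{\ell_F,\ n_2^{1/4}\sqrt{\ell_F\ell_G}\}.$$

When $H$ is $\mu$-strongly convex, we write $\kappa_F=\ell_F/\mu$, $\kappa_G=\ell_G/\mu$ and $\kappa_\times=\ell_\times/\mu$. The pooled parameters are $n=n_1+n_2$ and $\kappa=2+\kappa_F+\kappa_G$.

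**Table 1.** Query complexity for strongly convex problems. The cited papers define $\kappa$ in slightly different ways. Logarithms of $\kappa$ are omitted in the last three rows.

| Algorithm | $h\ne0$ | Queries |
|---|---|---|
| Compositional-SVRG-2 [2] | no | $(n+\kappa^3)\log\frac1\varepsilon$ |
| VRSC-PG [1] | yes | $(n+\kappa^3)\log\frac1\varepsilon$ |
| SoCK [3] | yes | $(n+\kappa^{2.5})\log\frac1\varepsilon$ |
| C-SAGA [4] | yes | $(n+n^{2/3}\kappa)\log\frac1\varepsilon$ |
| CIVR [5] ($n_1=1$) | yes | $(n+\sqrt n\,\kappa)\log\frac1\varepsilon$ |
| CIVR inside Catalyst [8] | yes | $(n+n^{3/4}\sqrt\kappa)\log\frac1\varepsilon$ |
| **This paper, outer** | yes | $(n_1+n_1^{3/4}\sqrt{\kappa_F})\log\frac1\varepsilon$ |
| **This paper, inner** | yes | $(n_2+n_2^{3/4}\sqrt{\kappa_G})\log\frac1\varepsilon+n_2^{3/4}\sqrt{\kappa_\times}$ |

Lian, Wang and Liu [2] obtained linear convergence for $h=0$. Huo, Gu, Liu and Huang [1] handled general $h$ with VRSC-PG, whose complexity $O((n+\kappa^3)\log\frac1\varepsilon)$ is our starting point. Later improvements came from momentum [3] and from better estimators [4, 5]. Xu and Xu [3] list the lower bound for (1) as an open question.

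Applying Catalyst [8] to the rate in [5] gives $\tilde O((n+n^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$. The term $n^{3/4}\sqrt\kappa$ is optimal even for a single finite sum under mean-square smoothness [9, 10, 11]. We therefore take this rate as the benchmark. It charges the larger condition number to the larger sum, which is wasteful when, for example, one sharply curved penalty is applied to the average of many nearly affine maps.

In this paper we propose a sliding compositional proximal gradient method (SLC-PG) that treats the two levels separately. Our results are as follows.

- **Upper bound (Theorem 1).** Each level pays the single-level rate for its own size and condition number. The only extra cost is
$$n_2^{3/4}\sqrt{\kappa_\times}=\min\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\}$$
inner queries, and it is not multiplied by $\log\frac1\varepsilon$.
- **Lower bound (Theorem 3).** This coupling term is necessary. Together with single-level lower bounds, it shows that SLC-PG is near-optimal for both query types at once.

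For example, take $n_1=1$, $\kappa_G=1$ and $\kappa_F=n_2^2$. The benchmark is $n_2^{7/4}\log\frac1\varepsilon$, while our total is $\tilde O(n_2\log\frac1\varepsilon+n_2^{11/8})$.

## 2 Preliminary

We recall the two techniques on which the method is built.

### 2.1 Recursive Variance Reduction

SARAH [12] and SPIDER [13] update an estimate of a finite sum with sampled differences between consecutive points. Zhang and Xiao [5, 6] apply this to every level of a composition. For nonconvex problems they obtain $O(n+\sqrt n/\varepsilon)$ queries, improving the bound $O(n+n^{2/3}/\varepsilon)$ of [1]. We use the same update, but trigger it by distance travelled. Its cost then depends on the length of a path and not on the number of iterations.

Jacobians can also improve estimates of function values. A first-order correction of this kind appears in the prox-linear method of [7], and [14] integrates sampled Hessians along a path to estimate gradients. Our value estimator follows these ideas.

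### 2.2 Proximal Point Acceleration and Sliding

The accelerated proximal point method [15, 8] reduces a $\nu$-strongly convex problem to about $\sqrt{\lambda/\nu}$ problems that are $\lambda$-strongly convex. For a *sum* of two convex functions, gradient sliding [16] and nested proximal schemes [17] allow each summand to be queried at its own rate. We use such a nesting for a *composition*. The additional fact we need is that the nested scheme moves along a short path.

## 3 Sliding Compositional Proximal Gradient

The *length* of a sequence of points is the sum of the distances between consecutive points. Algorithm 1 follows an average $\Phi=\frac1{n'}\sum_j\Phi_j$ along a sequence of requested points.

> **Algorithm 1: Tracker** for $\{\Phi_j\}_{j\le n'}$, with budget $R$ and integer parameter $b\ge1$
>
> 1. Set $m=\lceil\sqrt{n'}\rceil$ and $s=R/m$.
> 2. At the first request $u$, set the anchor $a\leftarrow u$ and return $\hat\Phi\leftarrow\Phi(u)$.
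> 3. At a later request $u$, repeat the following *move* while $\|u-a\|\ge s$ and fewer than $m$ moves have been made in total. Then return $\hat\Phi$.
>    - Set $a'\leftarrow a+s(u-a)/\|u-a\|$.
>    - Draw $bm$ independent uniform indices $j$ and set $\hat\Phi\leftarrow\hat\Phi+\frac1{bm}\sum_j(\Phi_j(a')-\Phi_j(a))$.
>    - Set $a\leftarrow a'$.

A tracker makes at most $n'+2bm^2\le9bn'$ queries.

We estimate $\nabla f$ at points $x_0,x_1,\dots$. This sequence is divided into consecutive blocks in two ways, called *inner sessions* and *outer sessions*. Each session starts fresh trackers.

An **inner session with budget $R$** runs a tracker for $\{\nabla G_j\}$ with budget $R$. Let $J_t$ be its answer at $x_t$. The session also forms an estimate $g_t$ of $G(x_t)$.

- If $L_GR>B_G$, then $g_t$ comes from a tracker for $\{G_j\}$ with budget $R$.
- Otherwise, let $a_0,\dots,a_k$ be the anchors of the Jacobian tracker so far, with estimates $\hat J_0,\dots,\hat J_k$, and set
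$$g_t=G(a_0)+\sum_{i<k}\hat J_i(a_{i+1}-a_i)+\hat J_k(x_t-a_k). \tag{2}$$

Jumps in $g_t$ could exhaust the outer tracker, so we pass on a slowed version $y_t$. At the first request of the inner session, $y_t=G(x_t)$. Afterwards $y_t$ is the projection of $g_t$ onto the ball with center $y_{t-1}$ and radius $2B_G\|x_t-x_{t-1}\|$.

An **outer session with budget $R'$** runs a tracker for $\{\nabla F_i\}$ with budget $5B_GR'$ on the requests $y_t$. Let $w_t$ be the projection of its answer onto $\{\|w\|\le B_F\}$. The gradient estimate is

$$v_t=J_t^\top w_t. \tag{3}$$

Below, $\Psi=f+\psi$, where $\psi$ is $h$ plus a convex isotropic quadratic, and $L\ge\ell_F+\ell_G$ is a positive step parameter.

> **Algorithm 2: Descend$(\Psi,x,\Delta,\sigma)$**
>
> Repeat at most $1+\lceil L\Delta/(4\sigma^2)\rceil$ times, and return the last $x^+$:
> 1. Request $v$ at $x$ by (3), and set $x^+\leftarrow\arg\min_u\{\psi(u)+\langle v,u\rangle+\frac L2\|u-x\|^2\}$.
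> 2. If $L\|x^+-x\|\le4\sigma$, stop. Otherwise set $x\leftarrow x^+$.

Whatever the error in $v$, each step satisfies

$$\xi:=\nabla f(x^+)-v-L(x^+-x)\in\nabla f(x^+)+\partial\psi(x^+)=\partial\Psi(x^+). \tag{4}$$

A *stage* reduces a bound $\Delta$ on the objective gap to $\Delta/4$. Let $C_0=10^{10}$; we have not optimized constants. The stage is *critical* if

$$\kappa_F\kappa_G\sqrt{\mu\Delta}>B_FB_G\quad\text{and}\quad\sqrt{\mu\Delta}<C_0B_FB_G. \tag{5}$$

It uses the moduli

$$\lambda_{\rm out}=C_0\Big(\mu+\frac{\ell_F}{\sqrt{n_1}}\Big),\qquad\lambda_{\rm in}=C_0\Big(\mu+\frac{\ell_G+\mathbf 1_{\rm critical}\,\ell_\times}{\sqrt{n_2}}\Big).$$

Sort them as $\nu_1\le\nu_2$, breaking ties arbitrarily, and put $\nu_0=\mu$. Depth $l\in\{1,2\}$ *owns* the side, inner or outer, from which $\nu_l$ came.

> **Algorithm 3: Reduce$(l,\Psi,x,\Delta)$**
>
> 1. Set the radius $r=\sqrt{\Delta/\nu_l}$. If $l\ge1$, open a session with budget $280r$ on the side owned by $l$.
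> 2. If $l=2$, return Descend$(\Psi,x,\Delta,\nu_2r/13)$.
> 3. Set $\theta=\sqrt{\nu_l/\nu_{l+1}}$ and $z\leftarrow x$. Repeat $\lceil3/\theta\rceil$ times, then return $x$:
>    - Set $c\leftarrow\frac{x+\theta z}{1+\theta}$, $\ \Psi_c=\Psi+\frac{\nu_{l+1}-\nu_l}2\|\cdot-c\|^2$, $\ x'\leftarrow x$ and $\Delta'\leftarrow6\Delta$.
>    - While $\Delta'>2^{-10}\theta^2\Delta$, set $x'\leftarrow$ Reduce$(l+1,\Psi_c,x',\Delta')$ and $\Delta'\leftarrow\Delta'/4$.
>    - Set $z\leftarrow x+(x'-x)/\theta$ and $x\leftarrow x'$.

The full method runs several stages and then checks their progress. Let

$$\chi=C_0\Big(1+\frac{\kappa_F}{\sqrt{n_1}}+\frac{\kappa_G+\kappa_\times}{\sqrt{n_2}}\Big),\qquad\bar\lambda=\chi\mu,\qquad\Lambda=\log\chi=O(\log\kappa).$$

We take $L=\ell_F+\ell_G+\bar\lambda$ and $b=\lceil C\Lambda\rceil$ for a sufficiently large universal constant $C$.

> **Algorithm 4: SLC-PG$(x_0,\Delta_0,\varepsilon)$**
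>
> Set $x\leftarrow x_0$ and $\Delta\leftarrow\Delta_0$. While $\Delta>\varepsilon$, make the following *attempt*. Then return $x$.
> 1. Set $x'\leftarrow x$. For $i=0,\dots,\lceil\log_2\chi\rceil-1$, run the stage $x'\leftarrow$ Reduce$(0,H,x',4^{-i}\Delta)$.
> 2. Set $r=\sqrt{\Delta/(\chi^2\bar\lambda)}$ and open both sessions with budget $280r$. Set $x'\leftarrow$ Descend$(H,x',\Delta/\chi^2,\bar\lambda r/13)$.
> 3. Compute $\xi$ in (4) for the last step, using one exact gradient. If $\|\xi\|^2\le\mu\Delta/\chi$, *accept*: set $x\leftarrow x'$ and $\Delta\leftarrow\Delta/\chi$.

## 4 Convergence Analysis

Let $\mathcal X=\operatorname{dom}h$ and $H^*=\inf H$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

**Assumption 1 (strong convexity).** $H$ is $\mu$-strongly convex.

**Assumption 2 (Lipschitz gradients).** For all $y,y'\in\mathbb R^M$ and $x,x'\in\mathcal X$,

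$$\frac1{n_1}\sum_i\|\nabla F_i(y)-\nabla F_i(y')\|^2\le L_F^2\|y-y'\|^2,\qquad\frac1{n_2}\sum_j\|\nabla G_j(x)-\nabla G_j(x')\|_{\rm Fr}^2\le L_G^2\|x-x'\|^2.$$

**Assumption 3 (bounded gradients).** There are $B_F,B_G>0$ such that $\|\nabla F(G(x))\|\le B_F$ and $\frac1{n_2}\sum_j\|\nabla G_j(x)\|^2\le B_G^2$ for all $x\in\mathcal X$.

These follow from the componentwise assumptions of [1]. As in [6], we measure Jacobian differences in the Frobenius norm, which the variance calculation in [1] also requires. We place strong convexity on $H$ because $f$ cannot be both Lipschitz and strongly convex on all of $\mathbb R^N$.

Assumptions 2 and 3 imply that $\nabla f$ is $(\ell_F+\ell_G)$-Lipschitz on $\mathcal X$, and that $\{G_j\}$ is $B_G$-Lipschitz in mean square there. The first three lemmas do not use Assumption 1. All proofs are in the appendices.

**Lemma 1.** Let $\{\Phi_j\}$ take values in a Euclidean space and be $\ell$-Lipschitz in mean square on a convex set containing the requests. The requests may be adaptive. Call the tracker *sound* if $\|\hat\Phi-\Phi(a)\|\le\ell s$ after every move.

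(a) Given the history at its start, the tracker is sound with probability at least $1-2e^{-0.3b}$.

(b) Suppose the requests up to $u$ have length at most $R$. Then $\|u-a\|<s$ when $u$ is answered, and the polygon through the anchors and $u$ has length at most $R$. If the tracker is also sound, then $\|\hat\Phi-\Phi(u)\|\le2\ell R/\sqrt{n'}$.

Call an outer session *aligned* if it lies within one inner session or starts at the same request as an inner session.

**Lemma 2.** Suppose the current inner and outer sessions have lengths at most their budgets $R$ and $R'$ up to $x_t$. Suppose their trackers are sound and the outer session is aligned. Then

$$\|v_t-\nabla f(x_t)\|\le\frac{10\ell_F}{\sqrt{n_1}}R'+\frac{2\ell_G}{\sqrt{n_2}}R+8\,\mathcal E(R), \tag{6}$$

where

$$\mathcal E(R)=\min\Big\{B_FB_G,\ \frac{\ell_FR}{\sqrt{n_2}},\ \frac{B_GL_FL_GR^2}{\sqrt{n_2}}\Big\}\le\frac{\ell_\times R}{\sqrt{n_2}}. \tag{7}$$

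The coupling term comes from the geometric mean of the first and third entries in (7). The ratio $\mathcal E(R)/R$ is small for both large and small $R$, so only a few stages have to pay for it.

**Lemma 3.** Let Descend start from $x$ with $\Psi(x)-\inf\Psi\le\Delta$. If all estimates before a request have error at most $\sigma$, the requests up to and including it have length at most $\Delta/\sigma$. If all estimates have error at most $\sigma$, the stopping test is met and the last step has $\|\xi\|\le9\sigma$.

### 4.1 Strongly Convex Problem

A call Reduce$(l,\Psi,x,\Delta)$ is *valid* if $\Psi$ is $\nu_l$-strongly convex and $\Psi(x)-\min\Psi\le\Delta$. It is *successful* if its output has gap at most $\Delta/4$.

**Lemma 4.** In a valid call of depth $l\le1$, each subcall is valid provided the earlier subcalls were successful. If all subcalls are successful, so is the call.

**Theorem 1.** Suppose Assumptions 1–3 hold, $H(x_0)-H^*\le\Delta_0$ and $0<\varepsilon\le\Delta_0/2$. Let $S=\Lambda+\log(\Delta_0/\varepsilon)$. With probability one, SLC-PG stops and returns $x$ with $H(x)-H^*\le\varepsilon$. Its numbers of outer and inner queries satisfy

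$$\mathbb E\,Q_{\rm out}=O\Big(\Lambda^3\,(n_1+n_1^{3/4}\sqrt{\kappa_F})\,S\Big),$$

$$\mathbb E\,Q_{\rm in}=O\Big(\Lambda^3\Big[(n_2+n_2^{3/4}\sqrt{\kappa_G})\,S+n_2^{3/4}\sqrt{\kappa_\times}\,\min\{S,\log\kappa\}\Big]\Big).$$

The expected number of proximal steps is $O(\Lambda^2\kappa S)$.

**Remark 1.** The logarithms need not cost anything against the first five rows of Table 1. The proofs remain valid if $n_1$ and $n_2$ are replaced by upper bounds in all parameter choices. Use $n$ for both and put $t=1+\kappa/\sqrt n$. The total is then

$$O\big(n\sqrt t\,\log^4(1+t)\log\tfrac{\Delta_0}\varepsilon\big)\le O\big((n+\sqrt n\,\kappa)\log\tfrac{\Delta_0}\varepsilon\big)\le O\big((n+\kappa^2)\log\tfrac{\Delta_0}\varepsilon\big).$$

### 4.2 General Problem

The same estimator separates the two levels without convexity. We do not claim that this secondary bound is optimal.

**Theorem 2.** Suppose Assumptions 2 and 3 hold, $H(x_0)-H^*\le\Delta_0$ and $\delta\in(0,1/2]$. With suitable sessions, Descend returns $x$ with $\operatorname{dist}(0,\partial H(x))^2\le\varepsilon$ with probability at least $1-\delta$, using

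$$Q_{\rm out}=O\Big(b\Big(n_1+\frac{\sqrt{n_1}\,\ell_F\Delta_0}\varepsilon\Big)\Big),\qquad Q_{\rm in}=O\Big(b\Big(n_2+\frac{\sqrt{n_2}\,(\ell_G+\ell_\times)\Delta_0}\varepsilon\Big)\Big),$$

where $b=O\big(\log\frac{1+(\ell_F+\ell_G)\Delta_0/\varepsilon}\delta\big)$.

## 5 Lower Bounds

Fix $n_1,n_2$ and positive constants $B_F,B_G,L_F,L_G,\mu$. A randomized algorithm *achieves ratio $\rho$ with budgets $Q_{\rm out},Q_{\rm in}<\infty$* if the following holds. On every problem satisfying Assumptions 1–3, in every dimension, and given any $\Delta_0\ge H(x_0)-H^*$, it stays within the budgets and returns a point with gap at most $\rho\Delta_0$ with probability at least $1/2$. It may query arbitrary points, and each query may return both the value and the derivative of a component.

**Theorem 3.** There are universal constants $c,C_1>0$ with the following property. If $\kappa_\times\ge C_1\sqrt{n_2}$, every algorithm that achieves ratio $1/2$ has

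$$Q_{\rm in}\ge c\,\min\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\},$$

however large $Q_{\rm out}$ is. This remains true if the derivative bounds are required for each component separately and on the whole space.

When $\kappa_\times<C_1\sqrt{n_2}$, the coupling term is $O(n_2)$ and is covered by the next statement. It adapts the single-level bounds of [10, 11] to our model, and we include a proof for unrestricted algorithms.

**Proposition 1.** Let $0<\rho\le1/64$ and

$$\mathcal L(n',\kappa')=n'+\Big(n'^{3/4}\sqrt{\kappa'}+\frac{n'\,\mathbf 1_{\kappa'\ge1}}{\log(1+n')}\Big)\log\frac1\rho .$$

Every algorithm that achieves ratio $\rho$ has $Q_{\rm out}=\Omega(\mathcal L(n_1,\kappa_F))$ and $Q_{\rm in}=\Omega(\mathcal L(n_2,\kappa_G))$.

An always-correct algorithm, stopped at four times each bound on its expected counts, succeeds with probability at least $1/2$. So the upper and lower bounds can be compared directly.

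**Corollary 1.** Let $\kappa_F,\kappa_G\ge1$ and $\rho\le1/64$. Up to powers of $\log n$ and $\log\kappa$, the smallest budgets that achieve ratio $\rho$ are

$$Q_{\rm out}=(n_1+n_1^{3/4}\sqrt{\kappa_F})\log\tfrac1\rho,$$

$$Q_{\rm in}=(n_2+n_2^{3/4}\sqrt{\kappa_G})\log\tfrac1\rho+\min\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\}.$$

SLC-PG attains both simultaneously.

## 6 Conclusion

We have determined the inner and outer query complexity of strongly convex finite-sum composition optimization up to logarithmic factors. The two levels separate except for one coupling term, which is necessary and does not grow with the accuracy.

The optimality statement is a worst case over dimension and initial gap, for the constants in Assumptions 1–3. Proposition 1 uses the mean-square form of those assumptions. The instance behind Theorem 3 has a nonconvex outer function, so a smaller coupling term may be possible when $F$ is convex. We have not tested the method numerically.

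## Appendix A: Strongly Convex Problem

### Proof of Lemma 1

(a) The case $\ell=0$ is trivial. Otherwise, order the sampled indices in time. The error $\hat\Phi-\Phi(a)$ is a sum of at most $bm^2$ martingale differences $(D_j-\mathbb ED_j)/(bm)$, where $D_j=\Phi_j(a')-\Phi_j(a)$ and the expectation is over $j$. Adaptivity is allowed because $a$ and $a'$ are fixed before their batch is drawn.

We have $\mathbb E\|D_j\|^2\le\ell^2s^2$, and hence $\|D_j\|\le\sqrt{n'}\,\ell s\le m\ell s$. So each difference has norm at most $2\ell s/b$, and the conditional second moments sum to at most $\ell^2s^2/b$. Lemma 5 in Appendix D, with $t=\ell s$, gives the claim.

(b) Let $k$ be the number of moves made. A move leaves $ks+\|u-a\|$ unchanged. A new request increases it by at most its distance from the previous request. Hence $ks+\|u-a\|\le R=ms$, which bounds the polygon. If $k=m$, this forces $u=a$, so the loop always ends with $\|u-a\|<s$. Finally, $\|\Phi(u)-\Phi(a)\|\le\ell s$ and $s\le R/\sqrt{n'}$. ∎

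### Proof of Lemma 2

*Inner estimates.* Lemma 1 gives $\|J_t-\nabla G(x_t)\|\le2L_GR/\sqrt{n_2}$. We claim that

$$\|g_t-G(x_t)\|\le e:=\frac{2\min\{B_GR,\ L_GR^2\}}{\sqrt{n_2}}.$$

If $L_GR>B_G$, this is Lemma 1. Otherwise, each segment in (2) has length at most $s$, so $\|\hat J_i-\nabla G\|\le2L_Gs$ along it. Integrating over a polygon of length at most $R$ gives the claim. The same bound holds at the earlier requests of the session.

*Error of $y_t$.* We show by induction within the inner session that $\|y_t-G(x_t)\|\le4e$. The error is zero at the first request. Put $d=B_G\|x_t-x_{t-1}\|$, so that $\|y_{t-1}-G(x_t)\|\le4e+d$.

If $\|y_t-g_t\|\le3e$, we are done. Otherwise $y_t$ is obtained by moving a distance $2d$ from $y_{t-1}$ straight toward $g_t$, always at a distance $\varrho>3e$ from $g_t$. During this motion the distance to $G(x_t)$ falls at rate at least $(\varrho-e)/(\varrho+e)\ge1/2$. It therefore falls by at least $d$, which completes the induction.

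*Length of the outer requests.* Within an inner session, $\|y_k-y_{k-1}\|\le2B_G\|x_k-x_{k-1}\|$. If one inner session starts at $k_0$ and the next at $k_1$, the jump between them satisfies

$$\|y_{k_1}-y_{k_1-1}\|\le\|G(x_{k_1})-G(x_{k_0})\|+\|y_{k_0}-y_{k_1-1}\|\le3B_G\cdot\operatorname{length}(x_{k_0},\dots,x_{k_1}).$$

By alignment, any inner session that produces such a jump inside the outer session also started inside it. So the outer requests have length at most $5B_GR'$. By Lemma 1, the outer tracker's answer is within $10L_FB_GR'/\sqrt{n_1}$ of $\nabla F(y_t)$.

*Combination.* Let $w=\nabla F(G(x_t))$. Since $\|w\|\le B_F$, projecting does not increase the distance to $w$. Therefore

$$\|w_t-w\|\le\frac{10L_FB_GR'}{\sqrt{n_1}}+\min\{2B_F,\ 4L_Fe\}.$$

Now (6) follows from

$$v_t-\nabla f(x_t)=(J_t-\nabla G(x_t))^\top w_t+\nabla G(x_t)^\top(w_t-w).$$

The first and third entries in (7) have geometric mean $\sqrt{\ell_F\ell_G}\,R\,n_2^{-1/4}$. Together with the second entry, this proves (7). ∎

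### Proof of Lemma 3

Let $d=x^+-x$. Since $-v-Ld\in\partial\psi(x^+)$, we have $\psi(x^+)\le\psi(x)-\langle v,d\rangle-L\|d\|^2$. If $\|v-\nabla f(x)\|\le\sigma$, smoothness of $f$ gives

$$\Psi(x^+)\le\Psi(x)-\tfrac L2\|d\|^2+\sigma\|d\|.$$

A step with $L\|d\|>4\sigma$ therefore lowers $\Psi$ by at least $\sigma\|d\|>4\sigma^2/L$. Such steps have total length at most $\Delta/\sigma$, and there are at most $L\Delta/(4\sigma^2)$ of them. At the stopping step, (4) gives $\|\xi\|\le\sigma+2L\|d\|\le9\sigma$. ∎

### Proof of Lemma 4

This is the argument of [15, 8], with the constants we need. Write $\nu=\nu_l$ and $\lambda=\nu_{l+1}$, so that $\lambda\theta^2=\nu$. Let $x^*$ minimize $\Psi$, with value $\Psi^*$, and define

$$E=\Psi(x)-\Psi^*+\tfrac\nu2\|z-x^*\|^2.$$

Initially $E\le2\Delta$. Consider an iteration that starts with $E\le2\Delta$.

*Validity.* The function $\Psi_c$ is $\lambda$-strongly convex. Since $x-c=\frac\theta{1+\theta}(x-z)$,

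$$\Psi_c(x)-\min\Psi_c\le\Psi(x)-\Psi^*+\nu\|x-x^*\|^2+\nu\|z-x^*\|^2\le3E\le6\Delta.$$

So the first subcall is valid, and each success makes the next subcall valid. Let $p$ minimize $\Psi_c$, and put $\eta=2^{-10}\theta^2\Delta$. After the last success, $\Psi_c(x')\le\Psi_c(p)+\eta$ and $\frac\lambda2\|x'-p\|^2\le\eta$.

*Progress.* Let $u=(1-\theta)x+\theta x^*$. Then $u-c=\theta\big(x^*-\frac{z+\theta x}{1+\theta}\big)$, and convexity of the squared norm gives

$$\tfrac{\lambda-\nu}2\|u-c\|^2\le\tfrac\nu2(1-\theta)\big(\|z-x^*\|^2+\theta\|x-x^*\|^2\big).$$

Strong convexity gives

$$\Psi(u)\le(1-\theta)\Psi(x)+\theta\Psi^*-\tfrac\nu2\theta(1-\theta)\|x-x^*\|^2.$$

Adding these inequalities,

$$\Psi_c(p)-\Psi^*+\tfrac\lambda2\|u-p\|^2\le\Psi_c(u)-\Psi^*\le(1-\theta)E.$$

In particular $\frac\lambda2\|u-p\|^2\le E$. The updated $z$ satisfies $z-x^*=(x'-u)/\theta$. Hence the new potential is

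$$E^+=\Psi(x')-\Psi^*+\tfrac\lambda2\|x'-u\|^2\le(1-\theta)E+2\eta+2\sqrt{\eta E}\le(1-\theta)E+\theta\Delta/8.$$

Thus $E\le2\Delta$ is preserved. After $\lceil3/\theta\rceil$ iterations, $E\le2e^{-3}\Delta+\Delta/8\le\Delta/4$. ∎

### Proof of Theorem 1

**Step 1: the schedule.** A call of depth $l\le1$ with bound $\Delta$ and radius $r$ makes $O(\theta^{-1}\log(2/\theta))$ subcalls. Their bounds $\Delta'$ and radii $r'$ satisfy

$$\Delta'\le6\Delta,\qquad\nu_{l+1}r'\ge\frac{\nu_lr}{32},\qquad\sum r'\le\frac4\theta\cdot2\sqrt6\,\theta r\le20r. \tag{8}$$

Since $\nu_2\le\bar\lambda$, a stage has $O(\Lambda^l\sqrt{\nu_l/\mu})$ calls of depth $l$. An attempt therefore uses $O(\Lambda^3\sqrt\chi)$ trackers. By Lemma 1 and the choice of $b$, all of them are sound with probability at least $1/2$, given the history before the attempt.

**Step 2: a stage with sound trackers succeeds.** Consider a valid stage with bound $\Delta$ whose trackers are sound. We show by induction over the requests that each estimate has error at most the tolerance $\sigma$ of the current Descend call.

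Suppose this holds before $x_t$. By Lemma 3, a completed valid call of depth 2 with radius $r$ has output gap at most $81\sigma^2/(2\nu_2)\le\nu_2r^2/4$, so it is successful. By Lemma 4, every call started so far is valid.

The requests of a depth-2 call have length at most $13r$, and its stopping step has length at most $4\sigma/L\le r$. Each subcall starts where the previous one ended. So by (8), the requests of a depth-1 call with radius $r$ have length at most $14\cdot20r=280r$. Both current sessions are therefore within budget up to $x_t$. The outer session is aligned, whichever depth owns it, so Lemma 2 applies.

For either session, let $\nu$ and $r$ be the modulus and radius of the call that opened it. By (8),

$$\sigma\ge\frac{\nu r}{416},\qquad\sigma\ge\frac{\sqrt{\mu\Delta}}{13312},\qquad r\le6\sqrt{\Delta/\mu}. \tag{9}$$

With the outer session's $\nu$ and $r$, the first term of (6) is at most $2800\,\nu r/C_0$. With the inner session's, the second is at most $560\,\nu r/C_0$. The third term has three cases.

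- If the stage is critical, (7) bounds it by $2240\,\nu r/C_0$.
- If $\sqrt{\mu\Delta}\ge C_0B_FB_G$, it is at most $8B_FB_G\le8\sqrt{\mu\Delta}/C_0$.
- If $\kappa_F\kappa_G\sqrt{\mu\Delta}\le B_FB_G$, then $B_GL_FL_G\sqrt{\Delta/\mu}\le\mu$. The last entry of (7) bounds the term by $8\cdot280^2\cdot6\,\mu r\le4\cdot10^6\,\nu r/C_0$.

By (9) and $C_0=10^{10}$, each of the three terms is at most $\sigma/3$. This completes the induction, and the stage is successful by Lemma 4.

**Step 3: correctness.** Acceptance implies $H(x')-H^*\le\|\xi\|^2/(2\mu)\le\Delta/\chi$ by (4), whether or not the trackers were sound. Hence $H(x)-H^*\le\Delta$ holds throughout Algorithm 4.

Suppose all trackers of an attempt are sound. By Step 2, its stages reach gap at most $\Delta/\chi^2$. The same induction applies to its final Descend call, with $\nu=\bar\lambda$ and the bounds of the critical case. Thus $\|\xi\|^2\le\bar\lambda^2r^2=\mu\Delta/\chi$, and the attempt is accepted. Each value of $\Delta$ therefore needs at most two attempts in expectation.

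**Step 4: counting.** There are $\lceil\log(\Delta_0/\varepsilon)/\Lambda\rceil$ values of $\Delta$, and each attempt has $O(\Lambda)$ stages. The expected number of stages is $O(S)$.

By (5), the critical bounds lie in an interval whose endpoints have ratio $(C_0\kappa_F\kappa_G)^2$. An attempt at $\Delta$ uses stage bounds in $[\Delta/\chi^2,\Delta]$. So only $O(1+\log\kappa/\Lambda)$ values of $\Delta$ involve a critical stage, and the expected number of critical stages is $O(\min\{S,\log\kappa\})$.

By Step 1, a side with $n'$ components and modulus $\lambda$ costs $O(bn'\Lambda^2\sqrt{\lambda/\mu})$ queries per stage. Substituting $\lambda_{\rm out}$ and $\lambda_{\rm in}$ gives the stated bounds. Lines 2 and 3 of an attempt add only $O(bn')$ queries per side. Finally, each depth-2 call takes $O(L/\nu_2)$ proximal steps and $L=O(\mu\kappa)$, which gives $O(\Lambda^2\kappa)$ steps per stage. ∎

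## Appendix B: General Problem

### Proof of Theorem 2

Put $\sigma=\sqrt\varepsilon/9$, $\gamma_{\rm out}=10\ell_F/\sqrt{n_1}$ and $\gamma_{\rm in}=(2\ell_G+8\ell_\times)/\sqrt{n_2}$. Give each side the budget $R=\min\{\sigma/(2\gamma),\Delta_0/\sigma\}$, using its own $\gamma$.

Run Descend$(H,x_0,\Delta_0,\sigma)$, and abort if the requests exceed length $\Delta_0/\sigma$. When a request would take a session beyond its budget, open a new session at that request. Whenever the side with the larger budget opens a session (break ties once), open one on the other side too. Every outer session is then aligned.

A side has at most $1+2\Delta_0/(\sigma R)=O(1+\gamma\Delta_0/\varepsilon)$ sessions, which gives the query bounds. For $b$ of the stated order, all trackers are sound with probability at least $1-\delta$. On this event, Lemma 2 bounds every error by $\sigma$. By Lemma 3, the run does not abort and ends with $\|\xi\|^2\le\varepsilon$. ∎

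## Appendix C: Lower Bounds

We use random directions and flat regions as in [19], and a bounded change of variables as in [20]. Throughout, $x_0=0$ and $C$ denotes universal constants.

**Scaling.** Replace $G_j,F_i,h$ by $\beta G_j(\cdot/\gamma)$, $\alpha F_i(\cdot/\beta)$, $\alpha h(\cdot/\gamma)$. This multiplies $B_G,B_F,\mu$ by $\beta/\gamma$, $\alpha/\beta$, $\alpha/\gamma^2$, and these three factors can be prescribed freely. It preserves $\kappa_F$, $\kappa_G$ and ratios of gaps. It therefore suffices to build instances whose two condition numbers are at most the prescribed ones.

**Hidden coordinates.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$. For $\bar R\ge1$, let $P(x)=\zeta(\|x\|/(4\bar R))\,x$. Then $P(x)=x$ for $\|x\|\le\bar R$. Moreover $\|P\|\le2\bar R$, $\|\nabla P\|\le C$, and $\nabla P$ is $(C/\bar R)$-Lipschitz.

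The variable $x$ consists of blocks of dimension $D$. Let the $u_k$ be independent uniform unit vectors, with $u_k$ in block $k$, and put $z_k(x)=\langle u_k,P(x)\rangle$. If $x$ is independent of $u_k$, Chebyshev's inequality gives, for every $\tau>0$,

$$\Pr\big[|z_k(x)|\ge\tau/4\big]\le\frac{64\bar R^2}{\tau^2D}. \tag{10}$$

### Proof of Theorem 3

The objective is a smoothed maximum of the type used in [18]. The new ingredient is its factorization. The outer function discloses $u_k$ only near a secret key. That key is an average over the inner components, and its pieces become visible only after $u_{k-1}$ is known.

**Step 1: construction.** Let $K\ge1$ be an integer and $\omega\in(0,1]$. Put $\tau=\omega/\sqrt{n_2}$ and $\bar R=12K^2$. Use $K$ blocks, and set $z_0\equiv1$. With $\Sigma_K$ the probability simplex, define

$$\phi(z)=\max_{p\in\Sigma_K}\Big\{\sum_{k=1}^Kp_k(z_k-2k)-\tfrac12\|p\|^2\Big\}.$$

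The function $\phi$ is convex. Its gradient is the maximizer $p$, which is $1$-Lipschitz in $z$ and has the form $p_k=(z_k-2k-t)_+$ for some $t\in\mathbb R$. Since $p_{k-1}\le1$,

$$k\ge2,\ p_k>0\quad\Longrightarrow\quad z_k>z_{k-1}+1. \tag{11}$$

For $k\le K$ and $j\le n_2$, let $e_{kj}$ be a uniform unit vector in block $j$ of $(\mathbb R^D)^{n_2}$. All random vectors are independent. The keys are $\bar e_k=\frac\omega{n_2}\sum_je_{kj}$. With $z_k=z_k(x)$, define

$$G_j(x)=\Big(x,\ \big(\omega(1-\zeta(z_{k-1}))\,e_{kj}\big)_{k=1}^K\Big),$$

$$F_i(x,y_1,\dots,y_K)=\phi(\tilde z),\qquad\tilde z_k=z_k\Big[1-\zeta\Big(\frac{z_k}\tau\Big)\Big(1-\zeta\Big(\frac{\|y_k-\bar e_k\|}\tau\Big)\Big)\Big].$$

Let $h(x)=\|x\|^2/(24K^2)$ for $\|x\|\le\bar R$, and $h(x)=+\infty$ otherwise.

**Step 2: the composition is convex on $\mathcal X$.** We claim that $F(G(x))=\phi(z(x))$. Evaluate $\tilde z$ at $G(x)$, and suppose $\tilde z_k\ne z_k$. Then $|z_k|<1/2$ and $y_k\ne\bar e_k$. Since $y_k=(1-\zeta(z_{k-1}))\bar e_k$, it follows that $k\ge2$ and $|z_{k-1}|<1/2$.

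Along the segment from $z$ to $\tilde z$, no coordinate grows in absolute value. By (11), $\partial_k\phi=0$ on the whole segment for every such $k$. The other coordinates do not change, so $\phi(\tilde z)=\phi(z)$.

On $\mathcal X$ the map $z$ is linear. Hence $H$ is strongly convex with $\mu=1/(12K^2)$.

**Step 3: derivative bounds.** The map $x\mapsto z(x)$ is $C$-Lipschitz, so $\|\nabla G_j\|\le C$. Up to partial isometries, the nonconstant part of $\nabla G_j$ is $\omega\operatorname{diag}(\zeta'(z_k))\,U^\top\nabla P(x)$, where $U$ has columns $u_k$. The diagonal factor has Frobenius norm at most $C\sqrt K$ and is $C$-Lipschitz in that norm. Therefore

$$\|\nabla G_j(x)-\nabla G_j(x')\|_{\rm Fr}\le C\omega\big(1+\sqrt K/\bar R\big)\|x-x'\|\le C\omega\|x-x'\|.$$

Next, $\tilde z_k=\tau W(z_k/\tau,(y_k-\bar e_k)/\tau)$, where $W(t,w)=t-t\zeta(t)(1-\zeta(\|w\|))$. The gradient and Hessian of $W$ are bounded independently of dimension. So each $\nabla\tilde z_k$ is $(C/\tau)$-Lipschitz. The whole map $(x,y)\mapsto\tilde z$ is $C$-Lipschitz, because different $k$ use different pairs $(z_k,y_k)$.

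We have $\nabla F_i=\sum_kp_k\nabla\tilde z_k$, where $p$ lies in the simplex and is $1$-Lipschitz in $\tilde z$. It follows that $\|\nabla F_i\|\le C$ and that $\nabla F_i$ is $(C/\tau)$-Lipschitz, with no dependence on $K$.

The outer and inner condition numbers of the instance are thus at most $C_1K^2\sqrt{n_2}/\omega$ and $C_1K^2\omega$, for a universal $C_1$. Choose

$$\omega=\frac{\kappa_\times}{\kappa_F},\qquad K=\Big\lfloor\sqrt{\kappa_\times/(C_1\sqrt{n_2})}\Big\rfloor\ge1.$$

The two numbers are then at most $\kappa_F$ and $\kappa_\times^2/(\kappa_F\sqrt{n_2})\le\kappa_G$, as required.

**Step 4: the gap.** We have $H(0)=-5/2$. The feasible point $-12K\sum_ku_k$ has value $-6K-5/2$. Taking $p$ uniform shows that

$$H(x)\ge-\frac{\|x\|}{\sqrt K}-2K-\frac12+\frac{\|x\|^2}{24K^2}\ge-8K-\frac12.$$

So $\Delta_0=8K$ bounds the initial gap. If $x$ is feasible and $|z_K(x)|\le1$, putting all of $p$ on coordinate $K$ gives $H(x)\ge-2K-3/2$. Such a point has gap greater than $\Delta_0/2$.

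**Step 5: information.** Suppose $Q_{\rm in}<K\lceil n_2/2\rceil$. Divide the run into phases, each ending right after its $\lceil n_2/2\rceil$-th inner query. Then phase $K$ never ends.

We define an ideal run. At the start of phase $k$, reveal all $u_{k'}$ and $e_{k'j}$ with $k'<k$. During phase $k$, answer queries as follows.

- For an inner query to $G_j$, reveal $e_{kj}$ and answer with the blocks $k'>k$ replaced by the zero function.
- For an outer query, answer with $\tilde z_{k'}$ replaced by the zero function for all $k'\ge k$.

These answers depend only on revealed vectors. So, given the algorithm's random seed and everything revealed, the unrevealed vectors remain independent and uniform.

Call a query in phase $k$ *lucky* if, for some $k'\ge k$, either $|z_{k'}(x)|\ge\tau/4$, or it is an outer query with $\|y_{k'}-\bar e_{k'}\|\le\tau/2$. At a query that is not lucky, the replaced functions vanish in a neighborhood of the query point. The real and ideal runs therefore agree until the first lucky query of the ideal run.

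The first kind of luck is bounded by (10). For the second, let $w_j$ be block $j$ of $(n_2/\omega)y_{k'}$. The event says that

$$\sum_j\|w_j-e_{k'j}\|^2\le n_2/4.$$

More than $n_2/2$ of the vectors $e_{k'j}$ are unrevealed, so one of them satisfies $\|w_j-e_{k'j}\|^2\le1/2$. This forces $w_j\ne0$ and $\langle e_{k'j},w_j/\|w_j\|\rangle^2\ge1/2$. For each unrevealed vector, that has probability at most $2/D$.

Hence the probability that some query is lucky, or that the ideal output has $|z_K|\ge\tau/4$, is at most

$$(Q_{\rm out}+Q_{\rm in}+1)\,\frac KD\Big(\frac{64\bar R^2}{\tau^2}+2n_2\Big).$$

For large $D$ this is below $1/4$. By Step 4, the algorithm then succeeds with probability below $1/4$ on average over the instances, and so on at least one instance. This is a contradiction. Therefore

$$Q_{\rm in}\ge\frac{Kn_2}2\ge\frac{n_2^{3/4}\sqrt{\kappa_\times}}{4\sqrt{C_1}}.\qquad∎$$

### Proof of Proposition 1

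We build a sum $\frac1{n'}\sum_jf_j$ that is convex on $\mathcal X$, has bounded gradients and has mean-square smoothness at most $\kappa'$, together with a $1$-strongly convex $h$. The outer bound then follows with $G_j(x)=x$ and $F_i=f_i$. The inner bound follows with $F_i(y)=y$ and $G_j=f_j$. As in [11], we distribute the links of one chain among the components.

**The chain.** Let $\lambda=\kappa'/(C_2\sqrt{n'})$, with $C_2$ fixed below. Let $q\in(0,1)$ solve $\lambda(1-q)^2=q$. On square-summable sequences, define

$$\Gamma(z)=-\lambda(1-q)z_1+\frac\lambda2\sum_{k\ge2}(z_{k-1}-z_k)_+^2+\frac12\|z\|^2.$$

Its gradient vanishes at $z^*=(q^k)_{k\ge1}$. Its minimum is $-\Delta_0/2$, where $\Delta_0=q^2/(1-q)$. By strong convexity, any $z$ with $z_k=0$ for all $k\ge K$ has gap at least $\frac12\sum_{k\ge K}q^{2k}\ge q^{2K-2}\Delta_0/4$.

Let $K\ge1$ be the largest integer with $q^{2K-2}/8>\rho$. Then $q^{2K}\le8\rho\le\sqrt\rho$. Since $q^{-1/2}-q^{1/2}=\lambda^{-1/2}$,

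$$K\ge\frac{\log(1/\rho)}{8\log(1+\lambda^{-1/2})},\qquad\text{and hence}\qquad n'K=\Omega(\mathcal L(n',\kappa')).$$

**The instance.** Use $K'\ge K$ blocks, with $z_{K'+1}\equiv0$ and $\bar R=\max\{1,\|z^*\|\}$. The links are

$$g_1=-\lambda(1-q)z_1,\qquad g_k=\tfrac\lambda2(z_{k-1}-z_k-\tau)_+^2\quad(2\le k\le K'+1).$$

Draw independent uniform labels $\pi_k\in\{1,\dots,n'\}$, and set $f_j(x)=n'\sum_{k:\pi_k=j}g_k(z(x))$. Let $h(x)=\frac12\|x\|^2$ for $\|x\|\le\bar R$, and $+\infty$ otherwise.

Each coordinate appears in at most two links. So, as functions of $z$, the components have mean-square smoothness at most $C\sqrt{n'}\lambda$, and root-mean-square gradient at most $C\sqrt{n'}\lambda\bar R$ for $\|z\|\le2\bar R$. The bounds on $P$ then give mean-square smoothness at most $C_2\sqrt{n'}\lambda=\kappa'$ in $x$, for a universal $C_2$.

Choose $K'$ so that the truncation of $z^*$ has $\Gamma$-gap at most $q^{2K-2}\Delta_0/16$. As $\tau\to0$, the links converge uniformly on the ball to those of $\Gamma$. Also $\|x\|\ge\|z(x)\|$ on the ball, with equality on the span of the $u_k$. So for small $\tau$, chosen independently of $D$ and of the random draws, two things hold. The initial gap is at most $\Delta_0$. Every feasible $x$ with $|z_k(x)|<\tau/4$ for all $k\ge K$ has gap at least $q^{2K-2}\Delta_0/8>\rho\Delta_0$.

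**Information.** In the ideal run, phase $k$ ends at its first query with index $\pi_k$, and this query reveals $u_k$. Queries in phase $k$ are answered using only links $1,\dots,k$. We stop the run if phase $K$ ends.

The answers depend only on revealed directions. They are correct unless $|z_{k'}(x)|\ge\tau/4$ for some $k'\ge k$. By (10), for large $D$, the probability that this happens at any query or at the output is at most $1/8$.

At the start of phase $k$, the label $\pi_k$ is uniform given the past. So the phase ends within $n'/16$ queries with probability at most $1/16$. By Markov's inequality, the probability that at least $K/2$ of the first $K$ phases end so quickly is at most $1/8$. Outside this event, $n'K/32$ queries cannot complete $K$ phases.

An algorithm with at most $n'K/32$ queries therefore succeeds with probability at most $1/4$ on some instance. ∎

## Appendix D: Other Lemmas

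**Lemma 5** (Bernstein form of Theorem 3.4 in [21]). Let $d_1,d_2,\dots$ be martingale differences in a Euclidean space. Suppose that $\|d_k\|\le A$ and $\sum_k\mathbb E[\|d_k\|^2\mid\mathcal F_{k-1}]\le V$ almost surely. Then for every $t>0$,

$$\Pr\Big[\sup_k\|d_1+\dots+d_k\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2V+2At/3}\Big).$$
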